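# Random Multitasking Does Not Average Out Semantic Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When one executor is trained with instructors for many randomly chosen tasks, do their conflicting demands on its language average out? Jacob, Lewis and Andreas (2021) proved that two exactly opposite tasks eliminate semantic drift in a signaling game. Random tasks cancel in expectation, so enough of them might be expected to do the same. We prove that they do not.

In the two-message game, under the standard parameterizations, whenever single-task training can drift, training on any number of random tasks with any weights drifts with probability at least $7/64$. This constant is sharp. Multitasking can also create drift. For softmax agents with any vocabulary size, an executor trained on one task keeps its semantics if its error rate is a small multiple of the instructor's. With many tasks, the threshold falls to the *square* of the instructor's error rate. Well above that threshold, each word keeps its meaning only at chance level.

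## 1 Introduction

In a **latent language policy**, an *instructor* issues natural-language commands and an *executor* carries them out. Training both for reward can produce **semantic drift**: the pair succeeds, but its words stop meaning what they mean to people. Jacob et al. (2021) proposed sharing one executor among several task-specific instructors, motivated by the stabilizing effect of population size on human languages.

Their guarantee concerns two tasks whose initial gradients on the executor cancel exactly. Their experiments use variants of a strategy game obtained by permuting the rows of a table of unit strengths, with no such cancellation arranged. This suggests a question: *if tasks are sampled rather than designed, how many does it take to prevent drift?*

We show that no number suffices. Informally, the imbalance in a sample of $K$ tasks has relative size $1/\sqrt K$, and the instructors must move about that far to remove it. Meanwhile the executor receives $K$ times as many updates as any one instructor. The three factors multiply to a constant. We make this precise in two settings:

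- Section 3 treats two-message games with general differentiable agents. We give an exact criterion for drift, a sharp lower bound on its probability for every $K$, and its limiting probability as $K\to\infty$. We also analyze tasks that take turns.
- Section 4 treats softmax agents with $n$ messages. We identify a range of initializations in which every task is harmless alone, while training on many reduces the executor's accuracy to chance.

## 2 Background and Related Work

Remedies for drift include grounding (Lee et al., 2019) and iterated learning (Lu et al., 2020). Sullivan and Koller (2026) show that reward improvement permits unbounded drift in language models; their theorems do not determine which language a gradient method selects. Learning dynamics for a single signaling game are studied by Huttegger et al. (2010) and Hu et al. (2011).

The closest work is Jacob et al. (2021), whose two propositions concern two messages, one-parameter agents and at most two tasks. Proposition 1 below recovers both of their conclusions about drift. We know of no earlier bound on the probability of drift for sampled tasks.

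Experiments in emergent communication find no consistent benefit from population size alone (Chaabouni et al., 2022; Rita et al., 2022). Rita et al. also suggest that the ratio of speakers to listeners acts as a ratio of learning speeds. That mechanism is one ingredient of our results.

Several tools come from elsewhere. Our conservation laws are of the Hamiltonian kind studied by Hofbauer (1996). Our large-population limit resembles lazy training (Chizat et al., 2019). The slow escape of softmax policies from corners is studied by Mei et al. (2020), and the variables $e^{-\theta}$ in Lemma 1 are also used by Barzdukas et al. (2026). The constant $7/64$ comes from the following result, conjectured by Hitczenko and Kwapień.

**Theorem (Hollom and Portier, 2023).** *If $\sigma_1,\dots,\sigma_K$ are independent uniform signs and $\sum_k w_k^2=1$, then $\Pr(|\sum_k w_k\sigma_k|\ge1)\ge 7/32$.*

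## 3 Sampled Tasks with Two Messages: General Agents

The instructor sees one of two equally likely observations $o_1,o_2$ and sends $m_1$ or $m_2$. The executor then chooses $a_1$ or $a_2$. The natural meaning of $m_i$ is *do $a_i$*. Task $\sigma=+1$ rewards $a_i$ on observation $o_i$, and task $\sigma=-1$ rewards the other action. Define the agents' **alignments**

$$u=I(m_1\mid o_1)-I(m_1\mid o_2),\qquad e=E(a_1\mid m_1)-E(a_1\mid m_2).$$

The expected reward is $(1+\sigma ue)/2$.

Each of the tasks $\sigma_1,\dots,\sigma_K$ gets its own copy of a pretrained instructor with alignment $s\in(0,1)$. The shared executor starts at $e_0\in(0,1)$. All agents follow the gradient flow of the weighted total reward, which up to constants is

$$J=\sum_k\lambda_k\sigma_ku_ke,\qquad \lambda_k>0.$$

Averaging the rewards instead of summing them only rescales time. We say that the executor **drifts** if $\limsup_{t\to\infty}e(t)<0$. By **random tasks** we mean independent uniform signs.

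**Response curves.** Let $u$ be any $C^2$ function of the instructor's parameters, for example the output of a smooth neural network. Follow the gradient flow of $u$ forward and backward from the initialization, and let $U(y)$ be the alignment at time $y$. We assume that this curve reaches negative values, so the instructor can be trained to swap its messages. Shift time so that $U(0)=0$ and $U(y_0)=s$.

Define $V$ and $x_0$ in the same way for the executor, under the same assumption. Learning rates are absorbed into these curves. Training moves each agent along its own curve:

$$\dot y_k=\lambda_k\sigma_kV(x),\qquad \dot x=\sum_k\lambda_k\sigma_kU(y_k).\tag{1}$$

Put $F(y)=\int_0^yU$, and define the agents' **commitments**

$$B_I=F(y_0),\qquad B_E=\int_0^{x_0}V.$$

Call the instructor **saturating** if $U$ is concave on $[0,\infty)$, meaning that its gradient does not grow as it becomes more confident. The standard examples are saturating:

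- **Direct** agents, as in Jacob et al., have a probability as their parameter and freeze at the boundary. After rescaling time, $U(y)=y$ clipped to $[-1,1]$, and $B_I=s^2/2$.
- **Logistic** agents have $u=\tanh(\theta/2)$. Here $U'=(1-U^2)^2/4$ and $B_I=2s^2/(1-s^2)$.
- Logistic agents trained by natural gradient obey (1) with $U(y)=\tanh y$.

**Semantic drift.** The outcome of training is determined by the convex function

$$W(z)=\sum_k\big[F(y_0+\lambda_k\sigma_kz)-F(y_0)\big].$$

**Proposition 1.** *Let $D=-\min_{z\ge0}W(z)$. The executor drifts if and only if $D>B_E$.*

For two opposite tasks of equal weight, $W'(0)=0$, so $D=0$ and there is no drift. A single task drifts exactly when $\sigma=-1$ and $B_I>B_E$. In that regime, one random task drifts with probability $1/2$. Adding tasks can improve this only by a bounded factor.

**Proposition 2.** *Suppose the instructor is saturating and $B_I>B_E$. For every $K$ and all weights chosen independently of the tasks, training on random tasks drifts with probability at least $7/64$. Equality holds for some direct agents with six equally weighted tasks.*

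Thus any choice of learning rates that brings multitask drift below $7/64$ has already eliminated single-task drift. The next result requires neither hypothesis of Proposition 2.

**Proposition 3.** *Let $\kappa=U'(y_0)$ and let $Z$ be standard normal. As $\max_k\lambda_k/\|\lambda\|_2\to0$, the probability of drift on random tasks converges to*

$$\Pr\Big(Z>\sqrt{2\kappa B_E}\,/\,s\Big)>0.$$

For logistic agents, the threshold on $Z$ is $(1-s^2)e_0/\big(s\sqrt{1-e_0^2}\big)$. Take an instructor that is 99% accurate and an executor that is 99.9% accurate, so $s=0.98$ and $e_0=0.998$. Neither task causes drift alone. Many random tasks cause drift with probability about 26%.

**Tasks that take turns.** The training algorithm of Jacob et al. visits one task at a time. To model this, let a **schedule** be any piecewise continuous $\lambda(t)\ge0$ with $\sum_k\lambda_k(t)=1$.

**Proposition 4.** *For every schedule there is a unit vector $w\ge0$ such that direct agents with $Ks^2<1$ drift if and only if*

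$$e_0+s\sum_kw_k\sigma_k<0.$$

*If also $e_0<s$, every schedule chosen independently of the random tasks drifts with probability at least $7/64$.*

In this range, a curriculum can redistribute influence among the tasks but cannot reduce its Euclidean norm. Proofs are in Appendix A.

## 4 Sampled Tasks with Many Messages: Softmax Agents

Now let observations, messages and actions range over $[n]$, where $n\ge2$ and message $m$ means *do action $m$*. A task is a permutation $\pi$ that rewards action $\pi(o)$ on observation $o$. Random tasks are independent uniform permutations.

Every conditional distribution is a softmax with its own logits. The logits follow the gradient flow of

$$J=\sum_{k=1}^K\sum_{o,m}I_k(m\mid o)\,E(\pi_k(o)\mid m).$$

Initially $I_k(o\mid o)=1-\delta$ and $E(m\mid m)=1-\varepsilon$, with the errors $\delta,\varepsilon\in(0,1/2)$ spread evenly over the other entries. The executor **converges to** a map $f$ if $E_t(f(m)\mid m)\to1$ for all $m$ as $t\to\infty$. The natural semantics is the identity map.

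**One task.** The much more accurate agent determines the language.

**Proposition 5.** *There is $c_n>0$ such that, on any single task $\pi$, the executor converges to the identity if $\varepsilon\le c_n\delta$, and to $\pi$ if $\delta\le c_n\varepsilon$.*

**Many tasks.** The critical scale moves from $\delta$ to $\delta^2$.

**Proposition 6.** *Train on $K$ random tasks.*

*(a) For all $\delta,\varepsilon$ and every permutation $f$,*
$$\liminf_{K\to\infty}\Pr(\text{the executor converges to }f)>0.$$

*Moreover, for every $\xi>0$ there is $M=M(n,\xi)$ with the following properties.*

*(b) If $\varepsilon\ge M\delta^2$, then for every message $m$ and every training time $T>0$,*
$$\limsup_{K\to\infty}\Big|\mathbb E\big[E_T(m\mid m)\big]-\frac1n\Big|\le\xi.$$

*(c) If $\varepsilon\le\delta^2/M$, then*
$$\liminf_{K\to\infty}\Pr(\text{the executor converges to the identity})\ge1-\xi.$$

Proofs are in Appendix B. For small $\delta$, the range $M\delta^2\le\varepsilon\le c_n\delta$ is wide. Throughout it, every one of the $n!$ tasks preserves the language when trained alone, while a large random collection erases it.

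The square has a simple interpretation. A lone instructor must reverse its own behavior to accommodate the executor, which takes time of order $1/\delta$. In a population, each instructor needs to move only slightly. What matters then is its initial responsiveness, which is of order $\delta^2$.

## 5 Conclusions

The multitask guarantee depends on exact cancellation, and cancellation in expectation does not replace it at any population size. With two messages, pairing each sampled task with its opposite restores the guarantee for all the agents of Section 3. Sampling more tasks does not.

Our results concern exact gradient flows and uniformly sampled tasks. They do not contradict the experiments of Jacob et al., whose game variants share much structure with the pretraining task. Proposition 4 assumes $Ks^2<1$. In Section 4 the constants depend on $n$. Part (b) of Proposition 6 takes $K\to\infty$ at an arbitrary fixed time, whereas parts (a) and (c) describe the final outcome.

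## References

- Barzdukas, Peck, Schulz, Rauba, Basart and Wells. 2026. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478.
- Chaabouni et al. 2022. Emergent communication at scale. *ICLR*.
- Chizat, Oyallon and Bach. 2019. On lazy training in differentiable programming. *NeurIPS*.
- Hofbauer. 1996. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *J. Math. Biol.*
- Hollom and Portier. 2023. Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem. arXiv:2306.07811.
- Hu, Skyrms and Tarrès. 2011. Reinforcement learning in signaling game. arXiv:1103.5818.
- Huttegger, Skyrms, Smead and Zollman. 2010. Evolutionary dynamics of Lewis signaling games. *Synthese*.
- Jacob, Lewis and Andreas. 2021. Multitasking inhibits semantic drift. *NAACL*. arXiv:2104.07219.
- Lee, Cho and Kiela. 2019. Countering language drift via visual grounding. *EMNLP*.
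- Lu et al. 2020. Countering language drift with seeded iterated learning. *ICML*.
- Mei et al. 2020. Escaping the gravitational pull of softmax. *NeurIPS*.
- Rita, Strub, Grill, Pietquin and Dupoux. 2022. On the role of population heterogeneity in emergent communication. *ICLR*.
- Sullivan and Koller. 2026. On language drift during RLVR post-training. arXiv:2610.02015.

## A Two-message games: details

**The drift criterion: Proof of Proposition 1.** Let $z(t)=\int_0^tV(x)$ and $\Psi(x)=\int_0^xV\ge0$. By (1), $y_k=y_0+\lambda_k\sigma_kz$, so

$$\dot z=V(x),\qquad \dot x=W'(z),\qquad \Psi(x)-W(z)=B_E.$$

Suppose $D>B_E$. Let $z_1$ be the least positive solution of $W(z)=-B_E$. Convexity gives $W'(z_1)<0$. Since $\Psi\ge0$, we always have $W(z(t))\ge-B_E$, so $z(t)$ cannot pass $z_1$. Hence $\dot x\le W'(z_1)<0$ at all times, and the executor drifts.

Suppose $D\le B_E$, and that $x$ first reaches $0$ at time $t$. Then $z(t)>0$ and $W(z(t))=-B_E\le-D$, so $W'(z(t))=0$. Thus $(x,z)$ has reached an equilibrium in finite time, contradicting uniqueness of solutions. So $e$ stays positive.

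For direct agents, freezing does not change this conclusion. Until $x$ first reaches $0$, each $y_k$ is monotone and $x$ is convex in time. No variable returns from the clipped region during this period, so freezing and clipping agree. If $x$ crosses $0$, it does so with $\sum_k\lambda_k\sigma_ku_k<0$. This sum cannot increase while $e<0$, so $e$ reaches $-1$. ∎

**The lower bound: Proof of Proposition 2.** For $v\le1$, $v\neq0$, let $c(v)$ be the slope of the chord of $U$ between $y_0(1-v)$ and $y_0$. Concavity makes $c$ nondecreasing. We have

$$F(y_0(1-v))-F(y_0)=-y_0v\int_0^1U(y_0(1-rv))\,dr=-sy_0v+y_0^2v^2\int_0^1r\,c(rv)\,dr.$$

The last integral is largest at $v=1$, where the left side equals $-B_I$. Therefore

$$F(y_0(1-v))-F(y_0)\le-sy_0v+(sy_0-B_I)v^2\qquad(v\le1).$$

Put $w=\lambda/\|\lambda\|_2$ and $S=\sum_kw_k\sigma_k$. Apply this inequality with $v=-w_k\sigma_k$ and sum over $k$:

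$$W(y_0/\|\lambda\|_2)\le sy_0(S+1)-B_I.$$

If $S\le-1$, then $D\ge B_I>B_E$ and the executor drifts. By symmetry and the Hollom–Portier theorem, $\Pr(S\le-1)\ge7/64$.

For sharpness, take direct agents with $s=1/3$, $e_0=3/10$ and six unit weights. Write $\Sigma=\sum_k\sigma_k$. Then $W(z)=s\Sigma z+3z^2$ for $|z|\le2/3$, an interval containing the minimizer. Drift occurs exactly when $\Sigma<0$ and $s^2\Sigma^2/12>e_0^2/2$, that is, when $\Sigma\le-4$. This has probability $7/64$. ∎

**Many tasks: Proof of Proposition 3.** Keep the notation $w,S$. Since $F(y_0+h)-F(y_0)=sh+\kappa h^2/2+o(h^2)$ and $\max_kw_k\to0$,

$$W(\zeta/\|\lambda\|_2)=sS\zeta+\kappa\zeta^2/2+o(1),$$

uniformly over the signs and over bounded $\zeta$. On any event $|S|\le L$, convexity confines the minimizer to a bounded interval. On that event,

$$D=\frac{s^2\min(S,0)^2}{2\kappa}+o(1).$$

Lindeberg's central limit theorem gives $S\Rightarrow Z$. Let $L\to\infty$ and apply Proposition 1. ∎

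**Schedules: Proof of Proposition 4.** Put $v_k=\sigma_ku_k$. First ignore freezing, so that

$$\dot e=\sum_k\lambda_k(t)v_k,\qquad \dot v_k=\lambda_k(t)e.$$

The solution matrix of this system has nonnegative entries and preserves the form $e^2-\|v\|^2$. Its transpose then preserves the same form. Hence

$$e(t)=A(t)e_0+\langle b(t),v(0)\rangle,\qquad A^2-\|b\|^2=1,\qquad b\ge0.$$

The solution starting at $(1,0)$ has $e\ge1$ and $\sum_kv_k\ge t$, so $A^2\ge1+t^2/K$. Let $w$ be a subsequential limit of $b/A$ as $t\to\infty$. It is a nonnegative unit vector. Along that subsequence, $e/A$ tends to $\ell=e_0+\langle w,v(0)\rangle$.

Write $v_\pm$ for the positive and negative parts of $v$, and consider the open sets

$$C_+=\{e>\|v_-\|\},\qquad C_-=\{e<-\|v_+\|\}.$$

While $e>0$,

$$\frac{d}{dt}\big(e^2-\|v_-\|^2\big)=2e\sum_k\lambda_k(v_k)_+\ge0.$$

So a trajectory entering $C_+$ stays there, with $e$ bounded away from $0$. Later freezing does not affect this, because coordinates can then freeze only at $+1$. The symmetric statement holds for $C_-$.

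Next we show that nothing freezes before one of these sets is entered. Let $r=\|v(0)\|=s\sqrt K<1$, and consider a time before entry at which $e\ge0$. Then $e\le\|v_-\|$, and the identity

$$\|v_+\|^2+\|v_-\|^2=r^2-e_0^2+e^2$$

gives $\|v_+\|\le r$. Also, $\|v_-\|$ has not increased since the last zero of $e$, or since time $0$ if there was none. At that earlier time $\|v\|\le r$. Thus all coordinates have magnitude at most $r$. The case $e\le0$ is symmetric.

There are now three cases.

1. *The trajectory enters $C_+$.* There is no drift, and $\ell\ge0$.
2. *It enters $C_-$.* There is drift. The linear trajectory still enters $C_-$ after a small increase in $e_0$, so $\ell<0$.
3. *It enters neither.* It is bounded, so $\ell=0$. There is no drift, since drift would force $\sum_kv_k\to-\infty$.

The probability bound follows from the Hollom–Portier theorem. ∎

## B Softmax games: details

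Call each conditional distribution a *row*. A row $p=\operatorname{softmax}(\theta)$ facing a possibly time-varying payoff vector $r$ obeys

$$\dot\theta=H(p)r,\qquad \dot p=H(p)^2r,\qquad H(p)=\operatorname{diag}(p)-pp^\top.$$

Entry $i$ *leads by* $\gamma$ if $r_i\ge r_j+\gamma$ for all $j\ne i$. The *range* of $r$ is $\max r-\min r$.

**Lemma 1 (one row).** *Suppose the payoffs have range at most $R$.*

*(i) When $i$ is a most probable entry, $\big|\frac d{dt}\frac1{1-p_i}\big|\le2R$. If $i$ also leads by $\gamma\ge0$, then $\frac d{dt}\frac1{1-p_i}\ge\gamma/n^2$.*

*(ii) Suppose the row starts with probability $1-\rho>1/2$ on one entry and equal probabilities elsewhere. There is $C=C(n,R/\gamma)$ such that, if $i$ leads by $\gamma>0$ throughout $[0,t]$ and $t\ge C/(\gamma\rho)$, then $p_i(t)\ge1-1/(8n)$.*

*Proof.* (i) Expanding $H^2$ gives

$$\dot p_i=\sum_{j\ne i}p_ip_j\,(p_i+p_j-\|p\|^2)\,(r_i-r_j).$$

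If $p_i$ is largest, then $\|p\|^2\le p_i$, so the coefficients are positive. Their sum is

$$(H^2)_{ii}=p_i^2\Big[(1-p_i)^2+\sum_{j\ne i}p_j^2\Big],$$

which lies between $(1-p_i)^2/n^2$ and $2(1-p_i)^2$.

(ii) Normalize $\theta(0)=\log p(0)$. Let $h$ be the initially favored entry, $q=\rho/(n-1)$, and $A_j=r_j-\langle p,r\rangle$. The sum $\sum_j\theta_j$ is constant, and

$$\frac d{dt}e^{-\theta_j}=-\frac{A_j}{\sum_le^{\theta_l}}.$$

Since $A_i\ge A_j$, any inequality $p_i\ge p_j$ persists once it holds. In particular it always holds for $j\ne h$.

While $p_i<p_h$, we therefore have $p_h\ge1/n$ and $A_i\ge\gamma(1-p_i)\ge\gamma/2$. As $A_j\ge-R$, the quantity $e^{-\theta_j}+(2R/\gamma)e^{-\theta_i}$ is nonincreasing. With $\beta=1+2R/\gamma$, this gives $\theta_j\ge\theta_j(0)-\log\beta$ for $j\notin\{i,h\}$.

Put $\Delta=\theta_i-\theta_i(0)$. Conservation of the sum gives $\theta_h\le-\Delta+(n-2)\log\beta$. Hence

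$$\dot\Delta=p_he^{\theta_i-\theta_h}A_i\ge\frac{\gamma q\beta^{2-n}}{2n}\,e^{2\Delta}.$$

This cannot persist beyond time $n\beta^{n-2}/(\gamma q)$, since $\Delta$ is finite. By then $i$ is most probable, and it remains so. By (i), a further time $8n^3/\gamma$ suffices. ∎

Write $E_{ma}=E(a\mid m)$. All instructor rows with observation $o$ and target action $a$ follow the same trajectory $p^{oa}$, with payoffs $(E_{ma})_m$. Executor row $m$ has payoffs $(G_{ma})_a$, where

$$G_{ma}=\sum_oN_{oa}\,p^{oa}_m,\qquad N_{oa}=\#\{k:\pi_k(o)=a\}.$$

**Lemma 2 (trapping).** *Let $f$ be a permutation. Suppose that at some time $E_{m,f(m)}>2/3$ for all $m$, and $p^{oa}_{f^{-1}(a)}>2/3$ whenever $N_{oa}>0$. Then the executor converges to $f$.*

*Proof.* While these inequalities hold, each designated entry is most probable in its row and leads by at least $1/3$. By Lemma 1(i), the inequalities persist and all these entries increase to $1$. ∎

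**Single-task learning: Proof of Proposition 5.** With $K=1$, all payoffs lie in $[0,1]$. By Lemma 1(i), $E_{mm}\ge3/4$ until time $(1/\varepsilon-4)/2$. Until then, message $a$ leads by $1/2$ in the instructor row with target $a$. By Lemma 1(ii), its probability exceeds $2/3$ at time $2C(n,2)/\delta$.

If $\varepsilon/\delta$ is small enough, the latter time comes first. Lemma 2 then applies with $f$ the identity. Exchanging the roles of the agents gives the second claim, with $f=\pi$. ∎

**Rescaling the population.** Subtracting constants entrywise, define

$$Z^K=\frac{N-K/n}{\sqrt K},\qquad P=\frac{G-K/n}{\sqrt K},\qquad \tau=\sqrt K\,t.$$

By the central limit theorem, $Z^K$ converges in law to a Gaussian matrix $Z^\infty$. Its support is the span of the centered permutation matrices, which consists of all matrices with zero row and column sums.

In time $\tau$, the executor's payoffs are the rows of $P$. Initially $P=sZ^K$, where now $s=1-\delta n/(n-1)>0$.

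Let $p^o$ be the initial instructor row for observation $o$. By symmetry,

$$\frac1n\sum_oH(p^o)^2=\kappa\Big(\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^\top\Big)$$

for a scalar $\kappa$. Each $H(p^o)$ is positive semidefinite with trace $1-\|p^o\|^2\in[\delta,2\delta]$. Taking traces gives

$$\delta^2/n^2\le\kappa\le4\delta^2.\tag{2}$$

Instructor rows move at bounded speed in time $t$. So, with implied constants depending only on $n$,

$$\frac{dP_{ma}}{d\tau}=\sum_o\frac{N_{oa}}K\,\dot p^{oa}_m=\kappa\Big(E_{ma}-\frac1n\sum_jE_{ja}\Big)+O\Big(t+\frac{\|Z^K\|}{\sqrt K}\Big).\tag{3}$$

For a nonconstant map $f:[n]\to[n]$, let $E^f$ be the deterministic executor implementing $f$. Say that $E$ is **close to** $f$ if $E_{m,f(m)}\ge1-1/(8n)$ for all $m$. Say that $f$ **leads** if $P_{m,f(m)}>P_{ma}$ for all $m$ and $a\ne f(m)$.

At $E=E^f$, the first parenthesized expression in (3) is larger at $(m,f(m))$ than at $(m,a)$ by

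$$1-\frac{|f^{-1}(f(m))|-|f^{-1}(a)|}{n}\ge\frac1n.$$

For $E$ close to $f$, this difference changes by at most $4/(8n)$. Thus there is $t_0=t_0(n,\delta)>0$ such that, for bounded $Z^K$, large $K$ and $t\le t_0$,

$$\Big|\frac{dP_{ma}}{d\tau}\Big|\le2\kappa,\tag{4}$$

$$\frac d{d\tau}\big(P_{m,f(m)}-P_{ma}\big)\ge\frac\kappa{4n}\quad\text{for }a\neq f(m),\text{ whenever }E\text{ is close to }f.\tag{5}$$

**Lemma 3 (persistence).** *Fix $n,\delta,\varepsilon$ and a nonconstant $f$. Take any sequence of task lists with $K\to\infty$ and $Z^K$ bounded. Suppose that at times $t_K\to0$, $f$ leads and $E$ is close to $f$. Then $E_T\to E^f$ for every fixed $T>0$. If $f$ is a permutation, then for all large $K$ the executor converges to $f$ as $t\to\infty$.*

*Proof.* Let $T_K\le\infty$ be the first time after $t_K$ at which $f$ stops leading. On $[t_K,T_K]$, each $E_{m,f(m)}$ is nondecreasing by Lemma 1(i), so $E$ stays close to $f$.

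By (5), $T_K>t_0$. Moreover, on $[t_K,t_0]$ the entry $f(m)$ leads in row $m$ of $G$ by at least $K\kappa(t-t_K)/(4n)$. Lemma 1(i) then gives $E_t\to E^f$ for every fixed $t\in(0,t_0]$.

Now fix $T>t_0$. Monotonicity yields

$$\int_0^{\min(T,T_K)}\|E_t-E^f\|\,dt\to0.$$

Let $\bar p^{oa}$ be the trajectory starting at $p^o$ and trained against the fixed executor $E^f$. Put $\bar G_{ma}=\frac1n\sum_o\bar p^{oa}_m$. By Grönwall's inequality, $p^{oa}-\bar p^{oa}\to0$ and $G/K-\bar G\to0$ uniformly on $[0,\min(T,T_K)]$.

Column $a$ of $\bar G$ is a probability vector that starts uniform. By symmetry it is constant on $f^{-1}(a)$ and constant on the complement. If $f^{-1}(a)$ is empty, the column does not move. Otherwise its mass on $f^{-1}(a)$ is the average reward of the rows $\bar p^{oa}$. This increases strictly, because those rows have full support and their payoff vector is nonconstant. Consequently,

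$$\bar G_{m,f(m)}(t)>\frac1n\ge\bar G_{ma}(t)\qquad(t>0,\ a\ne f(m)).$$

The gap is bounded away from zero on $[t_0,T]$. So $T_K>T$ for large $K$, and $E_T\to E^f$.

If $f$ is a permutation, Lemma 1(ii) provides a time $T$ at which $\bar p^{oa}_{f^{-1}(a)}>2/3$ for all $o,a$. Lemma 2 applies at that time for all large $K$. ∎

Because Lemma 3 holds for every sequence of task lists, its conclusions hold uniformly on the events used below.

**Multitask learning: Proof of Proposition 6.** For $0<g<L$, let $\mathcal A_f(g,L)$ be the set of matrices with zero row and column sums such that, in each row $m$, entry $f(m)$ exceeds all others by more than $g$ and the range is less than $L$. This set is relatively open and bounded. It is empty for constant $f$, since row maxima are positive and columns sum to zero.

Suppose $Z^K\in\mathcal A_f(g,L)$ and $K$ is large. By (4), until $\tau_1=sg/(8\kappa)$, entry $f(m)$ leads by $sg/2$ in row $m$ of $P$, and that row has range at most $2sL$. By Lemma 1(ii), $E$ is close to $f$ at $\tau_1$ provided

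$$s^2g^2\varepsilon\ge16\,\kappa\,C(n,4L/g).\tag{6}$$

Lemma 3 then applies with $t_K=\tau_1/\sqrt K$.

*(a)* Take $L=3g$, with $g$ large enough for (6). For a permutation $f$, the set $\mathcal A_f(g,L)$ contains $2g(E^f-1/n)$, so it has positive probability under $Z^\infty$. Since it is open, $\liminf_K\Pr(Z^K\in\mathcal A_f(g,L))>0$. On this event the executor converges to $f$ for all large $K$.

*(b)* Almost surely, each row of $Z^\infty$ has a unique maximum. Choose $g,L$, depending only on $n$ and $\xi$, so that the disjoint union $\mathcal A=\bigcup_f\mathcal A_f(g,L)$ has probability greater than $1-\xi$ under $Z^\infty$.

If $M\ge8$, the hypothesis $\varepsilon\ge M\delta^2$ forces $\delta<1/4$, and hence $s\ge1/2$. By (2), it also implies (6) once $M$ is large enough. So on $\{Z^K\in\mathcal A\}$, we have $E_T-E^f\to0$ uniformly, where $f$ selects the row maxima of $Z^K$.

The law of $Z^K$ and the set $\mathcal A$ are invariant under permutations of columns. Conditional on $Z^K\in\mathcal A$, the value $f(m)$ is therefore uniform on $[n]$. The conditional mean of $E_T(m\mid m)$ tends to $1/n$, and the complementary event has probability at most $\xi$ for large $K$.

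*(c)* Choose $L=L(n,\xi)$ so that, for large $K$, all rows of $Z^K$ have range less than $L$ with probability at least $1-\xi$. Work on this event and put $\tau_2=4nL/\kappa$.

By (4), the rows of $P$ have range at most $(16n+1)L$ until $\tau_2$. By Lemma 1(i) and (2), throughout that period

$$\frac1{1-E_{mm}}\ge\frac1\varepsilon-2(16n+1)L\tau_2\ge\frac{M-8n^3(16n+1)L^2}{\delta^2}\ge8n,$$

provided $M$ is large enough. So $E$ stays close to the identity.

Each difference $P_{mm}-P_{ma}$ with $a\ne m$ starts above $-L$ and, by (5), gains at least $L$ by time $\tau_2$. The identity therefore leads at $\tau_2$, and Lemma 3 completes the proof. ∎
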